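# Learning Unitaries with Alternating Operator Sequences: Sharp Threshold and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a $d\times d$ unitary by an Alternating Operator Sequence (AOS), a product of $p$ exponentials of two fixed random Hamiltonians in which every evolution time is trained. Kiani, Lloyd and Maity observed numerically that training starts to succeed at $p=d^2$, the smallest value allowed by a dimension count. We prove an asymptotic form of this transition for initial times drawn from a polynomially wide interval. If $p\ge(1+\varepsilon)d^2$, then with high probability every unitary is represented exactly, and no target has a spurious local minimum within a prescribed polynomial distance of the initialization. Perturbed gradient descent then reaches any inverse-polynomial error in polynomially many steps, either on a reweighted Frobenius loss or on the Frobenius loss with a moving target. We make no assumption on the rank of the Jacobian. Instead we show that the directions in its kernel supply negative curvature, by comparing the Jacobian with a Gaussian matrix up to a superexponentially small failure probability.

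## 1 Introduction

An Alternating Operator Sequence switches back and forth between two Hamiltonians, and its parameters are the durations of the pulses. Such sequences come from quantum control, and they form the basis of the Quantum Approximate Optimization Algorithm (Farhi et al., 2014). Lloyd and Maity (2019) gave a construction that implements a $d\times d$ unitary with $O(d^2)$ pulses.

Kiani et al. (2020) asked whether the durations can be learned by gradient descent. They drew the Hamiltonians from the Gaussian Unitary Ensemble (GUE) and found a "computational phase transition": training failed with fewer than $d^2$ parameters and succeeded in every run with $d^2$ or more. Similar behavior has been reported for gate circuits (Larocca et al., 2023; Gomathi and Meiburg, 2026). The failure is explained by counting dimensions. To our knowledge, the success near $d^2$ has had no proof.

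In this paper we prove it at $(1+\varepsilon)d^2$ parameters, for their model and with all parameters trained. Section 2 compares the Jacobian of an AOS with a Gaussian matrix. Section 3 derives a curvature bound that holds throughout a large box around the initialization (Theorem 3.1). It implies exact reachability and the absence of spurious local minima in the box (Theorem 3.2). Section 4 gives convergence in polynomially many steps (Theorem 4.1).

Our guarantee does not cover the exact experimental protocol. We need a fixed $\varepsilon>0$, a polynomially wide initialization, and small random perturbations of the iterates. We also avoid the saddles of the Frobenius loss, by reweighting it or by moving the target.

### 1.1 Landscapes of Quantum Circuits and Overparameterization Theory

The classical argument for trap-free landscapes assumes that the Jacobian is onto at every point (Rabitz et al., 2004). Wiedmann et al. (2025) prove a convergence theorem under this assumption, and note that it is not known to hold for any overparameterized product of exponentials. Larocca et al. (2023) bound the saturated rank of the Jacobian by the dimension of the dynamical Lie algebra. Rank saturation alone does not exclude spurious minima (Senge, 2026). Anschuetz (2022) finds a transition in the quality of local minima through a random field model.

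Tangent kernel methods describe training when the Gram matrix of the Jacobian stays nearly constant (You et al., 2022; Liu et al., 2023). The closest rigorous result is that of You et al. for eigensolvers. It needs a number of parameters polynomial in $d$ and in a spectral ratio, and it places an independent frozen Haar unitary between consecutive trainable gates. They leave the location of the transition open. An AOS has no frozen layers, and the columns of its Jacobian are dependent.

### 1.2 Setting and Notations

Let $A,B$ be independent GUE matrices, with density proportional to $e^{-d\operatorname{tr}A^2/2}$. Put $H_k=A$ for odd $k$ and $H_k=B$ for even $k$. The model is
$$U(\theta)=e^{-i\theta_pH_p}\cdots e^{-i\theta_1H_1},\qquad \theta\in\mathbb R^p .$$
The initialization $\theta^0$ is uniform on $[-T,T]^p$, and $\mathcal B_a=\{\theta:\|\theta-\theta^0\|_\infty\le d^a\}$. Unless stated otherwise, $\varepsilon\in(0,1]$ is fixed, $(1+\varepsilon)d^2\le p\le d^3$, and $d\to\infty$. Positive constants $c,C$ may depend on $\varepsilon$, and $C_m$ also on $m$.

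We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. The traceless part of $X$ is $X^\circ$. The inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$ identifies $\mathfrak{su}(d)$ with $\mathbb R^D$, where $D=d^2-1$. For a function $f$ on $\mathrm U(d)$, we define $\operatorname{grad}f(U)\in\mathfrak u(d)$ by $\frac{d}{ds}f(Ue^{sY})|_{s=0}=\langle\operatorname{grad}f(U),Y\rangle$.

Let $V_k$ be the product of the factors with index less than $k$, and let $\xi_k=-iV_k^\dagger H_kV_k$. Then $U(\theta+z)=U(\theta)e^{z_p\xi_p}\cdots e^{z_1\xi_1}$. By the Baker–Campbell–Hausdorff formula,
$$\sum_kz_k\xi_k=0\quad\Longrightarrow\quad \partial_zU=0,\qquad U^\dagger\partial_z^2U=\sum_{j<k}z_jz_k[\xi_k,\xi_j].\tag{1}$$

## 2 AOS in Large Dimension

### 2.1 Jacobian Columns as Nearly Gaussian Vectors

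Let $\mathcal R(U)=U^{\otimes4}\otimes\bar U^{\otimes4}$. Let $P_0$ be its average over $\mathrm U(d)$. Let $P_A$ and $P_B$ be its averages over the unitaries that are diagonal in the eigenbasis of $A$ and of $B$, respectively.

**Lemma 2.1.** *Fix an even integer $m\ge2$. With probability $1-o(1)$ the pair $(A,B)$ is $m$-regular, meaning that:*

* (R1) *$\|A\|_{\rm op},\|B\|_{\rm op}\le3$, $\ \|A^\circ\|^2,\|B^\circ\|^2\ge d/2$, and $|\operatorname{tr}A|\ge1/d$.*
* (R2) *In the eigenbasis of either matrix, the traceless part of the other has entries of modulus at most $d^{-0.4}$.*
* (R3) *The eigenvalues $E_1,\dots,E_d$ of either matrix satisfy $|\sum_j\nu_jE_j|\ge d^{-4m-2}$ for all nonzero $\nu\in\mathbb Z^d$ with $\sum_j|\nu_j|\le4m$.*
* (R4) *$\|P_AP_B-P_0\|_{\rm op}\le d^{-1/5}$.*

Set
$$b=2\lceil100/\varepsilon\rceil,\qquad n=\lfloor(1+\varepsilon)d^2/(b+40)\rfloor,\qquad N=nb,$$
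so that $(1+\varepsilon/2)d^2\le N\le2d^2$. We split the first $n(b+40)$ indices into $n$ consecutive groups. Each group has $40$ *mixing* indices followed by a *block* of $b$ *active* indices. This split is used only in the analysis.

For an active index $k$, put $g_k=\xi_k^\circ/\beta_k$ with $\beta_k=\|H_k^\circ\|/\sqrt D$. Under (R1),
$$\|g_k\|^2=D,\qquad\|g_k\|_{\rm op}\le C\sqrt d,\qquad\beta_k^2\ge1/(2d).\tag{2}$$
Let $G\in\mathbb R^{D\times N}$ have these vectors as its columns, renumbered in order.

**Proposition 2.2.** *There is $C_0=C_0(m,\varepsilon)$ with the following property. Fix an $m$-regular pair, and let the $\theta_k$ be independent, each uniform on an interval of length $2T$, where $T\ge d^{C_0}$. Let $g_i,g_j$ belong to the same block. Conditionally on the times in all earlier groups, every $M\in\mathbb C^{D\times D}$ satisfies*
$$\big\|g_i^{\mathsf T}Mg_j-\delta_{ij}\operatorname{tr}M\big\|_{L^m}\le C_m\big(\|M\|+d^{-1/3}|\operatorname{tr}M|\big).\tag{3}$$

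**Remark.** Nakata et al. (2017) showed that alternating random diagonal unitaries in a Fourier-type pair of bases gives unitary designs. Property (R4) is a version for a random pair of bases. We use it only at order four, and obtain higher moments from hypercontractivity. The number of mixing indices is therefore independent of $m$, which is what keeps the threshold sharp. The proofs are in Appendix A.

### 2.2 Relations with Gaussian Matrices

For $X\in\mathfrak{su}(d)$, let $\Omega=[X,\cdot\,]$. This is a real skew-symmetric $D\times D$ matrix with $\|\Omega\|^2=2d\|X\|^2$ and $\|\Omega\|_{\rm op}\le2\|X\|$. The second derivative in (1) is encoded by the symmetric matrix
$$Q_{jk}=\operatorname{sgn}(k-j)\,g_j^{\mathsf T}\Omega g_k .$$
We write $Q_{\ker}$ for its compression to $\ker G$.

A complex symmetric matrix $Z$ with $\operatorname{Im}Z\succ0$ has its eigenvalues in the upper half-plane. Let $\varphi(Z)$ be the sum of their arguments, each taken in $(0,\pi)$. With $\eta=d^{7/8}$, define
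$$S_{X,x,\lambda}(G)=\varphi\big(Q+xI+i\eta I+i\lambda G^{\mathsf T}G\big).$$
For large $\lambda$, this is essentially a constant plus $\pi$ times a smoothed count of the eigenvalues of $Q_{\ker}$ below $-x$. Let $\tilde G$ be a $D\times N$ matrix with independent standard Gaussian entries.

**Proposition 2.3.** *Assume the setting of Proposition 2.2 and fix $\delta\in(0,1)$. For large $d$ and all $\|X\|\le1$, $0\le x\le d$ and $0\le\lambda\le\sqrt d$,*
$$\mathbb P\big(|S_{X,x,\lambda}(G)-\mathbb ES_{X,x,\lambda}(\tilde G)|>4\delta N\big)\le d^{-m\delta n/10}.$$

**Proposition 2.4.** *There is $c_1=c_1(\varepsilon)\in(0,1)$ such that, for $G=\tilde G$ and every $\|X\|=1$, the expected number of eigenvalues of $Q_{\ker}$ below $-c_1d$ is at least $c_1N$.*

**Remark.** Proposition 2.3 uses Lindeberg replacement (see Chatterjee, 2006), with a condition on quadratic forms in the spirit of Bai and Zhou (2008). Since $m$ is arbitrary, its failure probability is small enough for a union bound over a net of $\mathcal B_a$. The proofs are in Appendix B.

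## 3 Landscape of AOS and its Threshold

### 3.1 Landscape of AOS: Curvature

**Theorem 3.1.** *There is $c=c(\varepsilon)>0$, and for each $a\ge1$ there is $C_1=C_1(\varepsilon,a)$, such that the following holds with probability $1-o(1)$ when $T\ge d^{C_1}$. The pair $(A,B)$ satisfies (R1), and for every $\theta\in\mathcal B_a$ and every $X\in\mathfrak u(d)$ there is a unit vector $z\in\mathbb R^p$ with*
$$\partial_zU(\theta)=0,\qquad\big\langle X,\,U(\theta)^\dagger\partial_z^2U(\theta)\big\rangle\le-c\|X^\circ\|.$$

**Remark.** The theorem cannot hold on all of $\mathbb R^p$. At $\theta=0$, the second derivative in (1) is always a multiple of $[A,B]$.

Let $F=f\circ U$ for a $C^2$ loss $f$, and let $X=\operatorname{grad}f(U(\theta))$. Write $X=X^\circ+iyI/\sqrt d$ with $y$ real. Then $\partial_1F=\langle X^\circ,-iA\rangle-y\operatorname{tr}A/\sqrt d$, so (R1) gives
$$\|X\|\le d^{3/2}|\partial_1F|+4d^2\|X^\circ\|.\tag{4}$$
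The vector $z$ of the theorem satisfies $z^{\mathsf T}\nabla^2F\,z\le-c\|X^\circ\|$. Hence, for all losses at once and all $\theta\in\mathcal B_a$,
$$\|\operatorname{grad}f(U(\theta))\|\le Cd^2\Big(\|\nabla F(\theta)\|+\max\{0,-\lambda_{\min}(\nabla^2F(\theta))\}\Big).\tag{5}$$

### 3.2 Landscape of AOS: Reachability and Local Minima

**Theorem 3.2.** *For each $a\ge1$ there is $C_2=C_2(\varepsilon,a)$ such that the following hold with probability $1-o(1)$ when $T\ge d^{C_2}$.*

1. *For every $\theta\in\mathcal B_a$ and $V\in\mathrm U(d)$ there is $\theta'$ with $U(\theta')=V$ and $\|\theta'-\theta\|\le d^{22}\|U(\theta)-V\|^{1/2}$.*
2. *For every $f$, if $\theta\in\mathcal B_a$ is a local minimum of $f\circ U$ on $\mathbb R^p$, then $U(\theta)$ is a local minimum of $f$. For $f(U)=\|U-V\|^2$ this forces $U(\theta)=V$.*

*If instead $p<d^2$, then $U(\mathbb R^p)$ has Haar measure zero.*

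**Remark.** Deducing openness of a map from second derivatives on the kernel of its Jacobian is a standard idea in geometric control (Agrachev and Sachkov, 2004). Our proof is a direct iteration, which converges geometrically. Both theorems are proved in Appendix C.

## 4 Learning Unitaries with AOS

### 4.1 Introduction to Perturbed Gradient Descent

Perturbed Gradient Descent (PGD) takes gradient steps and adds a small random vector when the gradient is small. If the loss then fails to drop by a set amount within a set number of steps, it returns the point it held before the perturbation. In particular, the loss at its output is at most the initial loss.

We use Theorem 3 of Jin et al. (2017) in the following form. Suppose that $F:\mathbb R^p\to\mathbb R$ and its first three derivatives are bounded in norm by $L\ge1$, and let $\zeta,\gamma\in(0,1)$. With probability at least $1-\gamma$, PGD with their parameter choices stops after $\operatorname{poly}(L,1/\zeta,\log(p/\gamma))$ steps of length $O(1)$, at a point where
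$$\|\nabla F\|\le\zeta,\qquad\lambda_{\min}(\nabla^2F)\ge-\zeta.\tag{6}$$

### 4.2 Convergence of AOS in Training

The Frobenius loss has non-optimal critical points on $\mathrm U(d)$ itself, where $V^\dagger U\neq I$ has eigenvalues $\pm1$. The following reweighting lifts them above the initial loss:
$$f_V(U)=\big\|(U-V)(U+\varrho V)^{-1}\big\|^2,\qquad\varrho=1+d^{-3}.$$

**Theorem 4.1.** *For each $a\ge1$ there is $C_3=C_3(\varepsilon,a)$ such that the following holds when $T\ge d^{C_3}$. With probability $1-o(1)$, each of the procedures below, started at $\theta^0$, finds $\theta$ with $\|U(\theta)-V\|\le d^{-a}$ in $d^{O(a)}$ steps.*

1. *For a Haar-random target $V$, run PGD on $f_V(U(\theta))$.*
2. *For an arbitrary target $V$, place $\lceil2\pi\sqrt d\rceil$ equally spaced targets along a shortest geodesic from $U(\theta^0)$ to $V$, the last being $V$. Run PGD on the squared Frobenius distance to each in turn.*

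The proof is in Appendix D.

## 5 Conclusion

For two GUE Hamiltonians and a polynomially wide initialization, $(1+o(1))d^2$ trainable times suffice to represent every unitary, to remove spurious local minima from a large box, and to learn in polynomially many steps. Fewer than $d^2$ times represent almost no unitary. The proof uses the Hamiltonians only through (R1)–(R4). It remains open to treat $p=d^2$ exactly, initial times of constant size, and unperturbed gradient descent on the Frobenius loss with a fixed target.

## References

* A. Agrachev and Yu. Sachkov (2004). *Control Theory from the Geometric Viewpoint*, Chapter 20. Springer.
* E. Anschuetz (2022). Critical points in quantum generative models. *ICLR*.
* Z. Bai and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
* S. Chatterjee (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
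* K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
* E. Farhi, J. Goldstone and S. Gutmann (2014). A quantum approximate optimization algorithm. arXiv:1411.4028.
* J. Gomathi and A. Meiburg (2026). Gradient descent reliably finds depth- and gate-optimal circuits for generic unitaries. arXiv:2601.03123.
* C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan (2017). How to escape saddle points efficiently. *ICML*.
* B. Kiani, S. Lloyd and R. Maity (2020). Learning unitaries by gradient descent. arXiv:2001.11897.
* M. Larocca, N. Ju, D. García-Martín, P. Coles and M. Cerezo (2023). Theory of overparametrization in quantum neural networks. *Nat. Comput. Sci.* 3.
* J. Liu, K. Najafi, K. Sharma, F. Tacchino, L. Jiang and A. Mezzacapo (2023). Analytic theory for the dynamics of wide quantum neural networks. *Phys. Rev. Lett.* 130.
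* S. Lloyd and R. Maity (2019). Efficient implementation of unitary transformations. arXiv:1901.03431.
* E. Meckes and M. Meckes (2013). Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18.
* Y. Nakata, C. Hirche, M. Koashi and A. Winter (2017). Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics. *Phys. Rev. X* 7.
* H. Rabitz, M. Hsieh and C. Rosenthal (2004). Quantum optimally controlled transition landscapes. *Science* 303.
* S. Senge (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.30.13.
* F. Weissler (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37.
* M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti and C. Arenz (2025). On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.
* X. You, S. Chakrabarti and X. Wu (2022). A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.

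## A. Mixing by Two Random Hamiltonians

We use two published inequalities.

* Haar measure on $\mathrm U(d)$ has log-Sobolev constant $O(1/d)$ (Meckes and Meckes, 2013). Hence $\operatorname{Var}Y\le(C/d)\,\mathbb E\|\nabla Y\|^2$, and an $L$-Lipschitz function deviates from its mean by $t$ with probability at most $4e^{-cdt^2/L^2}$.
* A polynomial $Y$ of degree $k$ in independent uniform phases and their conjugates satisfies $\|Y\|_{L^m}\le(m-1)^{k/2}\|Y\|_{L^2}$. This is the tensorized hypercontractivity of the Poisson semigroup on the circle (Weissler, 1980).

**Proof of Lemma 2.1.** Property (R1) is standard, with $\operatorname{tr}A$ standard normal. Property (R2) holds because each matrix is again GUE in the eigenbasis of the other.

For (R3), label the eigenvalues in random order. Given the others, one eigenvalue has density proportional to $q(t)^2e^{-dt^2/2}$, where $q$ is a polynomial of degree $d-1$. After rescaling $t$ by $\sqrt{d/2}$, this density is the square of a unit vector in the span of the first $d$ Hermite functions. These functions are bounded by $1$, so the original density is at most $d^{3/2}$. A union bound over at most $(2d+1)^{4m}$ vectors $\nu$ gives failure probability at most $C_md^{-1/2}$.

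For (R4), let $O$ be the Haar-distributed change of basis between the two eigenbases. Define
$$K(\alpha,\beta,\alpha',\beta')=\sum_i\bar O_{i\alpha}O_{i\beta}O_{i\alpha'}\bar O_{i\beta'},\qquad\text{so that}\qquad \mathbb EK=\frac{\delta_{\alpha\beta}\delta_{\alpha'\beta'}+\delta_{\alpha\alpha'}\delta_{\beta\beta'}}{d+1}.$$
Project each entry of $O$ onto the disc of radius $d^{-1/2}\log d$. This changes nothing outside an event of superpolynomially small probability, and it makes $K$ a Lipschitz function with constant $Cd^{-1}\log^3d$. So with probability $1-o(1)$, all quadruples satisfy
$$|K-\mathbb EK|\le d^{-1.45},\qquad|K|\le3/d.\tag{7}$$

Let $P$ be the average of $\mathcal R$ over diagonal unitaries. It projects onto the span of the basis vectors $|\mathbf i,\sigma\mathbf i\rangle$ with $\mathbf i\in[d]^4$ and $\sigma\in S_4$, where $(\sigma\mathbf i)_l=i_{\sigma(l)}$. The norm in (R4) is the supremum of $|v^\dagger\mathcal R(O)v'|$ over unit vectors $v,v'$ in the range of $P-P_0$.

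Assign each of these basis vectors to one admissible $\sigma$. Then $v=\sum_{\sigma,\mathbf i}v_\sigma(\mathbf i)|\mathbf i,\sigma\mathbf i\rangle$ with $\sum_\sigma\|v_\sigma\|^2=1$, and likewise for $v'$. The assignment is forced unless $\mathbf i$ has a repeated entry, which happens for at most $6d^3$ tuples. Since $v'$ is orthogonal to the invariant vector $\sum_{\mathbf i}|\mathbf i,\sigma\mathbf i\rangle$, we get $|u^{\mathsf T}v'_\sigma|\le\sqrt{6/d}$, where $u$ is the constant unit vector on $[d]^4$.

Now $v^\dagger\mathcal R(O)v'=\sum_{\sigma,\sigma'}v_\sigma^\dagger R_{\sigma'\sigma^{-1}}v'_{\sigma'}$, where
$$(R_\rho)_{\mathbf i\mathbf k}=\prod_{l=1}^4O_{i_lk_l}\bar O_{i_lk_{\rho(l)}},\qquad(R_\rho^\dagger R_\rho)_{\mathbf k\mathbf k'}=\prod_{l=1}^4K(k_l,k_{\rho(l)},k'_l,k'_{\rho(l)}).$$

Suppose $\rho(l)\ne l$ for some $l$. For fixed $\mathbf k$, the $l$-th factor has $\mathbb EK=0$ for all but a fraction $2/d$ of the $\mathbf k'$. By (7), the absolute row sums of $R_\rho^\dagger R_\rho$ are $O(d^{-0.45})$.

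Suppose $\rho$ is the identity. Then the entry equals $d^{-4}(1+O(d^{-0.45}))$ for all but a fraction $4/d$ of the $\mathbf k'$. So the absolute row sums of $R_\rho^\dagger R_\rho-uu^{\mathsf T}$ are $O(d^{-0.45})$.

In both cases $\|R_\rho v'_{\sigma'}\|=O(d^{-0.225})$, which proves (R4). ∎

**Proof of Proposition 2.2.** The earlier groups act on $\mathbb R^D$ by a fixed orthogonal map, which we absorb into $M$. Then $g_i=W^\dagger a_iW$, where $W$ is the product of the $40$ mixing factors and $a_i$ depends only on the active factors of the group. With $M_0=M-(\operatorname{tr}M/D)I$, the variable in (3) is $Y=Y_1+Y_2$, where
$$Y_1=g_i^{\mathsf T}M_0g_j,\qquad Y_2=\big(\langle a_i,a_j\rangle/D-\delta_{ij}\big)\operatorname{tr}M .$$
We first work in the *phase model*, in which the $d$ eigenvalues of each factor are replaced by independent uniform phases.

*The term $Y_1$.* Fix $a_i,a_j$, and suppose for the moment that $W$ is Haar. Schur orthogonality for the adjoint representation gives $\mathbb E\,g_ig_j^{\mathsf T}=\langle a_i,a_j\rangle I/D$, so $\mathbb EY_1=0$. By (2),
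$$\|\nabla_WY_1\|^2\le Cd\big(\|M_0g_j\|^2+\|M_0^{\mathsf T}g_i\|^2\big).$$
The variance inequality then gives $\mathbb E|Y_1|^2\le C\|M\|^2$.

Next, $|Y_1|^2$ is a linear functional of norm $\|M_0\|^2$ applied to $g_i\otimes g_j\otimes g_i\otimes g_j$. This tensor has norm $D^2$ and transforms under $\mathcal R$. By (R4),
$$\|(P_AP_B)^{20}-P_0\|_{\rm op}=\|(P_AP_B-P_0)^{20}\|_{\rm op}\le d^{-4}.$$
So $\mathbb E|Y_1|^2\le C\|M\|^2$ in the phase model too.

*The term $Y_2$.* It vanishes for $i=j$, so let $i<j$. Let $\operatorname{diag}(\omega)$ be the factor just before index $j$, written in its eigenbasis. Then
$$\frac{\langle a_i,a_j\rangle}{D}=\frac{1}{\|H_i^\circ\|\|H_j^\circ\|}\sum_{\alpha,\beta}J_{\beta\alpha}(H_j^\circ)_{\alpha\beta}\,\bar\omega_\alpha\omega_\beta,$$
where $J$ is a unitary conjugate of $H_i^\circ$ that does not depend on $\omega$. By (R2), the diagonal terms sum to at most $d^{0.1}\|J\|$ in modulus. The other terms are orthogonal, with total $L^2$ norm at most $d^{-0.4}\|J\|$. Thus $\|Y_2\|_{L^2}\le Cd^{-0.4}|\operatorname{tr}M|$.

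Since $Y$ has degree at most $4(b+40)$, hypercontractivity proves (3) in the phase model.

*From phases to times.* The function $|Y|^m$ is a nonnegative trigonometric polynomial of degree at most $4m$ in the phases of each factor. It has at most $(2d+1)^{4m(b+40)}$ Fourier coefficients, and each is bounded in modulus by its mean in the phase model. Under the law of the times, (R3) shows that each nonconstant character has mean of modulus at most $d^{4m+2}/T$. For $C_0$ large, $\mathbb E|Y|^m$ is therefore at most twice its value in the phase model. ∎

## B. Comparison with Gaussian Matrices

We start with a counting bound. Suppose that each of $n$ adapted events has conditional probability at most $C_md^{-m/8}$ given the past. A union bound over subsets gives, for large $d$,
$$\mathbb P(\text{at least }\delta n\text{ of them occur})\le2^n(C_md^{-m/8})^{\delta n}\le d^{-m\delta n/10}.\tag{8}$$

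**Lemma B.1.** *Let $Z,Z'$ be complex symmetric with positive definite imaginary parts.*

1. *If $\operatorname{Im}Z,\operatorname{Im}Z'\succeq\Lambda\succ0$, then $|\varphi(Z)-\varphi(Z')|\le\|\Lambda^{-1/2}(Z-Z')\Lambda^{-1/2}\|_1$.*
2. *The Schur complement $Z/Z_{11}$ of a principal submatrix has positive definite imaginary part, and $\varphi(Z)=\varphi(Z_{11})+\varphi(Z/Z_{11})$.*
3. *Compressing to a real subspace of codimension $r$, or adding a real symmetric matrix of rank $r$, changes $\varphi$ by at most $\pi r$.*

*Proof.* The function $\varphi$ is a continuous branch of $\operatorname{Im}\log\det$ on a convex set, so $d\varphi=\operatorname{Im}\operatorname{tr}(Z^{-1}dZ)$. If $\operatorname{Im}Z\succeq\Lambda$, then $\|\Lambda^{1/2}Z^{-1}\Lambda^{1/2}\|_{\rm op}\le1$. Integrating along the segment from $Z$ to $Z'$ proves part 1.

The Schur complement equals $E^\dagger ZE$ with $E=\binom{-Z_{11}^{-1}Z_{12}}{I}$, which gives its positivity. The two sides of the identity in part 2 are continuous, agree modulo $2\pi$, and agree at $Z=iI$.

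Part 3 follows from part 2, since two matrices have the same compression to the kernel of their difference. ∎

**Proof of Proposition 2.3.** *Step 1: regularization.* Bisect the set of $n$ blocks repeatedly, down to single blocks. This gives a family of intervals in which each block lies in at most $h=O(\log d)$ members. Let $G_J$ be $G$ with the columns outside the interval $J$ set to zero. With $\kappa=d^{-1/4}$, put
$$\Gamma=\kappa\sum_JG_J^{\mathsf T}\Omega^{\mathsf T}\Omega G_J,\qquad Z(G)=Q+(x+i\eta)I+i\lambda G^{\mathsf T}G+i\Gamma .$$
By (2), $\|\Omega g_j\|^2\le Cd$. Lemma B.1(1) then gives
$$|\varphi(Z(G))-S_{X,x,\lambda}(G)|\le\operatorname{tr}\Gamma/\eta\le ChNd^{-1/8}=o(N).$$
The same holds in expectation for $\tilde G$. It therefore suffices to study $\varphi(Z)$.

*Step 2: one block.* Fix a block $k$ and give the other columns arbitrary values. Let $G'$ consist of those columns, and let $Z'$ be the corresponding principal submatrix of $Z$. For a column $j$ of $G'$, let $h_j$ count the intervals containing both its block and $k$. Let $h_0$ count the intervals containing $k$. Let $L$ be the matrix with rows
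$$g_j^{\mathsf T}\big(\pm\Omega+i\lambda I+i\kappa h_j\Omega^{\mathsf T}\Omega\big),$$
where the sign is $+$ before block $k$ and $-$ after it. Put
$$M_*=i\lambda I+i\kappa h_0\Omega^{\mathsf T}\Omega,\qquad Y=-Z'^{-1}L,\qquad M=M_*+L^{\mathsf T}Y .$$
These matrices do not depend on block $k$. The $b\times b$ Schur complement $\Sigma=Z/Z'$ has entries
$$\Sigma_{jl}=(x+i\eta)\delta_{jl}+g_j^{\mathsf T}\big(M+\operatorname{sgn}(l-j)\Omega\big)g_l .$$

Let $Y_J=\mathbf 1_{k\in J}I+G'_JY$, and let $J_0$ be the full interval. We have
$$M=\binom IY^{\dagger}\begin{pmatrix}M_*&L^{\mathsf T}\\L&Z'\end{pmatrix}\binom IY .$$
Taking the imaginary part of the trace gives
$$\tau:=\operatorname{Im}\operatorname{tr}M=\eta\|Y\|^2+\lambda\|Y_{J_0}\|^2+\kappa\sum_J\|\Omega Y_J\|^2 .$$

The blocks other than $k$ are partitioned by the siblings of the intervals containing $k$. There are at most $h$ siblings, and each lies entirely on one side of $k$. Hence
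$$M=\sum_{J\text{ sibling}}\pm\,\Omega^{\mathsf T}Y_J+i\lambda Y_{J_0}+i\kappa\,\Omega^{\mathsf T}\Omega\sum_{J\ni k}Y_J .$$
By Cauchy–Schwarz,
$$\|M\|\le\big(\sqrt{h/\kappa}+\sqrt\lambda+2\sqrt{h\kappa}\big)\sqrt\tau\le3d^{1/4}\sqrt\tau .$$

Put $w=x+i\eta+\operatorname{tr}M$. Then $|w|\ge\eta+\tau\ge2\sqrt{\eta\tau}$ and $|\operatorname{tr}M|\le|w|+d+\eta$. Whatever the other columns are, it follows that
$$\frac{\|M\|+\|\Omega\|+d^{-1/3}|\operatorname{tr}M|}{|w|}\le Cd^{-3/16}.\tag{9}$$

We also have $|\varphi(\Sigma)-b\arg w|\le2\pi b\,\|\Sigma/w-I\|$. This is trivial if the norm exceeds $1/2$. Otherwise it follows by integrating $d\varphi$ along the segment from $wI$ to $\Sigma$. Combining this with (3), (9) and $\operatorname{tr}\Omega=0$ gives
$$\|\varphi(\Sigma)-b\arg w\|_{L^m}\le C_md^{-3/16}.\tag{10}$$
A Gaussian block also satisfies (3), and hence (10).

*Step 3: replacement.* Keep the first $k$ blocks of $G$, replace the others by independent Gaussian blocks, and average $\varphi(Z)$ over the Gaussians. Call the result $\Phi_k$. It depends only on the first $k$ groups, and $\Phi_n=\varphi(Z(G))$, $\Phi_0=\mathbb E\varphi(Z(\tilde G))$.

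By Lemma B.1(2), $\Phi_k-\Phi_{k-1}$ is an average of differences between two values of $\varphi(\Sigma)$ with the same $w$. So it is at most $\pi b$ in modulus. By (10) and Minkowski's inequality, its conditional $L^m$ norm is at most $C_md^{-3/16}$. Its modulus therefore exceeds $d^{-1/16}$ with conditional probability at most $C_md^{-m/8}$. Outside the event in (8),
$$|\Phi_n-\Phi_0|\le nd^{-1/16}+\pi\delta N .$$
Together with Step 1, this proves the claim. ∎

**Proof of Proposition 2.4.** Let $P$ be the projection onto $\ker G$, and let $K=G^{\mathsf T}\Omega G$. For $j\ne k$ we have $\mathbb EK_{jk}^2=2d$ and $\mathbb EK_{jk}^4\le36d^2$. The entry $P_{jj}$ has law $\operatorname{Beta}(\frac{N-D}2,\frac D2)$, so it exceeds $\varepsilon/8$ with probability $1-o(1)$. By Cauchy–Schwarz on the exceptional event,
$$\mathbb E\,K_{jk}^2P_{jj}P_{kk}\ge cd.\tag{11}$$

Choose $\lfloor N/d\rfloor$ disjoint windows of $d$ consecutive indices, and write $j\sim k$ for indices in the same window. Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Define $Q^\pm$ by replacing $\operatorname{sgn}(k-j)$ with $\pm\operatorname{sgn}(u_k-u_j)$ whenever $j\sim k$. This amounts to reordering the columns, so the spectra of $PQ^\pm P$ have the same law as that of $PQP$. The matrix $\Delta=(Q^+-Q^-)/2$ has entries $\mathbf 1_{j\sim k}\operatorname{sgn}(u_k-u_j)K_{jk}$.

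We use Hoeffding's decomposition $\operatorname{sgn}(u_k-u_j)=2(u_k-u_j)+r_{jk}$. The variables $r_{jk}$ with $j<k$ have variance $1/3$. They are orthogonal to one another and to every function of a single $u_l$. With (11), this gives
$$\mathbb E\|P\Delta P\|^2\ge\frac13\sum_{j<k,\ j\sim k}\mathbb E\,K_{jk}^2\big\|P(e_je_k^{\mathsf T}+e_ke_j^{\mathsf T})P\big\|^2\ge\frac23\sum_{j<k,\ j\sim k}\mathbb E\,K_{jk}^2P_{jj}P_{kk}\ge cNd^2 .$$

Next expand $\mathbb E\operatorname{tr}\Delta^4$ within one window. A term with four distinct indices has modulus at most $\operatorname{tr}\Omega^4\le8d$. There are at most $2d^3$ other nonzero terms, each at most $36d^2$. Therefore
$$\mathbb E\operatorname{tr}(P\Delta P)^4\le\mathbb E\operatorname{tr}\Delta^4\le80Nd^4 .$$

Let $\mathcal N_y(\cdot)$ count eigenvalues of modulus greater than $y$. By Cauchy–Schwarz,
$$cNd^2\le Ny^2+\big(80Nd^4\;\mathbb E\mathcal N_y(P\Delta P)\big)^{1/2}.$$
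Taking $y$ to be a small multiple of $d$ gives $\mathbb E\mathcal N_y(P\Delta P)\ge c'N$. Weyl's inequalities give
$$\mathcal N_y(P\Delta P)\le\mathcal N_y(PQ^+P)+\mathcal N_y(PQ^-P),$$
so $\mathbb E\mathcal N_y(PQP)\ge c'N/2$. Reversing the order of all columns negates the spectrum and preserves its law. Hence half of this expectation comes from negative eigenvalues. ∎

## C. Curvature and Reachability

We first relate $S$ to the exact kernel.

**Lemma C.1.** *Suppose that all but $r$ of the $D$ singular values of $G$ are at least $\frac12d^{15/16}$. Suppose also that $Q=Q_1+Q_2$ with symmetric summands, $\operatorname{rank}Q_1\le r$ and $\|Q_2\|\le2Nd^{9/16}$. Then, for $0\le x\le d$,*
$$\Big|S_{X,x,\sqrt d}(G)-\tfrac\pi2D-\varphi\big(Q_{\ker}+(x+i\eta)I\big)\Big|\le4\pi r+o(N).$$

*Proof.* Let $\mathcal W$ be spanned by the right singular vectors with singular value at least $\frac12d^{15/16}$. Replace $Q$ by $Q_2$ and compress to $\ker G\oplus\mathcal W$. By Lemma B.1(3), this changes $\varphi$ by at most $2\pi r$.

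The imaginary part is now block diagonal. It equals $\eta I$ on $\ker G$ and is at least $\frac14d^{19/8}I$ on $\mathcal W$. Delete the three blocks of the real part that involve $\mathcal W$. By Lemma B.1(1), this changes $\varphi$ by at most
$$\frac{C\|Q_2+xI\|_1}{\sqrt{\eta\,d^{19/8}}}\le\frac{CNd^{25/16}}{d^{26/16}}=o(N).$$
The block on $\mathcal W$ now contributes $\frac\pi2\dim\mathcal W$, which is within $\pi r/2$ of $\frac\pi2D$. Restoring $Q$ on the kernel changes $\varphi$ by at most $\pi r$. ∎

**Proof of Theorem 3.1.** Let $\delta$ be a small absolute multiple of $c_1$. We choose $m$ in Step 3 and condition on an $m$-regular pair.

*Step 1: Gaussian values.* Let $X\in\mathfrak{su}(d)$ have norm one. With probability $1-o(1)$, the smallest singular value of $\tilde G$ is at least $(\sqrt N-\sqrt D)/2\ge cd$ (Davidson and Szarek, 2001). Also $\mathbb E\|Q\|^2\le2dN^2$. So Lemma C.1 applies with $r=0$, with probability $1-o(1)$. Since $0<S<\pi N$, Proposition 2.4 gives
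$$\mathbb ES_{X,c_1d,\sqrt d}(\tilde G)\ge\tfrac\pi2D+\tfrac\pi2c_1N-o(N).$$
If $\sigma_1^2,\dots,\sigma_N^2$ are the eigenvalues of $G^{\mathsf T}G$, then
$$S_{0,d,d^{-7/8}}(G)=\sum_{j=1}^N\arctan\big(d^{-1/8}+d^{-15/8}\sigma_j^2\big).\tag{12}$$
The Gaussian mean of (12) is at least $\frac\pi2D-o(N)$.

*Step 2: one point.* Fix a shift $\vartheta$ and a unit $X\in\mathfrak{su}(d)$, and let $\theta=\theta^0+\vartheta$. Propositions 2.2 and 2.3 apply to $\theta$. We claim that the following hold with probability at least $1-3d^{-m\delta n/10}$:

* (a) $S_{X,c_1d,\sqrt d}(G)\ge\frac\pi2D+\frac\pi2c_1N-5\delta N$.
* (b) At most $13\delta N$ of the $D$ singular values of $G$ are below $d^{15/16}$.
* (c) $Q=Q_1+Q_2$ with symmetric summands, $\operatorname{rank}Q_1\le2\delta N$ and $\|Q_2\|\le\sqrt2Nd^{9/16}$.

Claim (a) follows from Proposition 2.3 and Step 1.

For (b), Proposition 2.3 shows that (12) is at least $\frac\pi2D-5\delta N$. If $r$ singular values are below $d^{15/16}$, then (12) is at most $\frac\pi2D-r(\frac\pi2-\arctan2)+o(N)$. Hence $r\le13\delta N$.

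For (c), call a block bad if one of its columns $k$ has $\sum_{j<k}Q_{jk}^2>Nd^{9/8}$. By (2), the terms from the same block sum to at most $Cbd^3\le CNd$. The terms from earlier blocks sum to $g_k^{\mathsf T}Mg_k$, where $M=\sum_j\Omega^{\mathsf T}g_jg_j^{\mathsf T}\Omega$ is determined by the past and $\|M\|\le\operatorname{tr}M\le CNd$. By (3), a block is bad with conditional probability at most $C_md^{-m/8}$. Let $Q_1$ consist of the entries of $Q$ whose larger index lies in a bad block. Then (8) gives (c).

*Step 3: all points.* The matrix $G$ depends on at most $2d^2$ times. Take a grid of mesh $d^{-10}$ for their shifts in $[-d^a,d^a]$, and a $d^{-10}$-net of the unit sphere of $\mathbb R^D$. There are at most $d^{(2a+40)d^2}$ pairs. Since $n\ge d^2/b$, an even $m>10b(2a+41)/\delta$ makes (a)–(c) hold for all pairs with probability $1-o(1)$. We set $C_1=C_0(m,\varepsilon)$.

We have $\|\partial g_k/\partial\theta_j\|\le6d$ and $\|G\|\le2d^2$. So passing from any pair $(\theta,X)$ to the nearest net pair changes $G$, $Q$ and $\sqrt d\,G^{\mathsf T}G$ by $o(1)$ in trace norm. By Lemma B.1(1), the left side of (a) changes by $o(1)$. The hypotheses of Lemma C.1 hold with $r\le13\delta N$. For every $\theta\in\mathcal B_a$ and every unit $X\in\mathfrak{su}(d)$, our choice of $\delta$ therefore gives
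$$\varphi\big(Q_{\ker}+(c_1d+i\eta)I\big)\ge\tfrac\pi2c_1N-(5+52\pi)\delta N-o(N)\ge c_1N .$$
An eigenvalue of $Q_{\ker}$ above $-c_1d/2$ contributes at most $2\eta/(c_1d)=o(1)$ to the left side. Any other eigenvalue contributes at most $\pi$. So at least two eigenvalues are at most $-c_1d/2$.

*Step 4: the direction.* In the span of two corresponding eigenvectors, choose $t\ne0$ such that the vector $z$, with $z_k=t_k/\beta_k$ on active indices and zero elsewhere, satisfies $\sum_kz_k\operatorname{tr}H_k=0$. Then $\sum_kz_k\xi_k=0$. By (1) and (2),
$$\langle X,U^\dagger\partial_z^2U\rangle=\tfrac12t^{\mathsf T}Qt\le-\tfrac{c_1d}4\|t\|^2\le-\tfrac{c_1}8\|z\|^2 .$$
The second derivative in (1) is traceless, so the statement extends to all $X\in\mathfrak u(d)$. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 with exponent $a+23$. All the points constructed below lie in that box. For unit $z$ and $1\le j\le3$,
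$$\|\partial_z^jU\|\le\sqrt d\,(3\sqrt p)^j\le d^6.\tag{13}$$

Let $f(U)=\|U-V\|^2$, and suppose first that $r=\|U(\theta)-V\|\le1$. The gradient is $X=V^\dagger U-U^\dagger V$. If $V^\dagger U$ has eigenangles $\psi_j$, then $r^2=4\sum_j\sin^2(\psi_j/2)$ and $\|X\|^2=4\sum_j\sin^2\psi_j$. Therefore
$$r\le1\quad\Longrightarrow\quad\|X\|\ge r.\tag{14}$$
By (4), one of the following cases holds.

*Case $|\partial_1F|\ge r/(2d^{3/2})$.* Move $\theta_1$ downhill by $s=rd^{-14}$. By (13), the new loss is at most
$$r^2-\frac{sr}{2d^{3/2}}+2d^{12}s^2 .$$

*Case $\|X^\circ\|\ge r/(8d^2)$.* Move by $sz$, where $z$ is given by Theorem 3.1 and $s=\sqrt r\,d^{-9}$. Since $\partial_zU=0$, the new loss is at most
$$r^2-\frac{cs^2r}{16d^2}+rd^6s^3+d^{12}s^4 .$$

In both cases, a step of length at most $\sqrt r$ multiplies the loss by at most $1-d^{-21}$. Iterating gives a path of length at most $4d^{21}\sqrt r$, whose limit $\theta'$ satisfies $U(\theta')=V$.

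If $r>1$, cut a shortest geodesic from $U(\theta)$ to $V$ into at most $4\sqrt d$ pieces of length at most one. Applying the construction to each piece gives total length at most $16d^{21.5}\le d^{22}$. This proves part 1.

By part 1, every neighborhood of $\theta\in\mathcal B_a$ is mapped onto a neighborhood of $U(\theta)$. This gives the first claim of part 2. The second holds because the Frobenius loss strictly decreases along a shortest geodesic to $V$.

Finally, a smooth map from $\mathbb R^p$ to a manifold of dimension $d^2>p$ has an image of measure zero. ∎

## D. Convergence of Perturbed Gradient Descent

**Proof of Theorem 4.1.** We have $\|(U+\varrho V)^{-1}\|_{\rm op}\le d^3$. Together with (13), this bounds both kinds of loss and their first three derivatives in $\theta$ by $d^{O(1)}$.

Run PGD with $\zeta=d^{-a-6}$ and $\gamma=d^{-1}$. With probability $1-o(1)$, all runs end at points satisfying (6), after $d^{O(a)}$ steps in total. All iterates therefore lie in $\mathcal B_{a'}$ for some $a'=O(a)$ that does not depend on $T$. Take $C_3=C_1(\varepsilon,a')$. By (5), the output of each run satisfies
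$$\|\operatorname{grad}f\|\le d^{-a-3}.\tag{15}$$

*Procedure 1.* In terms of the eigenangles of $V^\dagger U$, we have $f_V=\sum_j\chi(\psi_j)$, where
$$\chi(\psi)=\frac{|e^{i\psi}-1|^2}{|e^{i\psi}+\varrho|^2},\qquad|\chi'(\psi)|=\frac{2(1+\varrho)^2|\sin\psi|}{|e^{i\psi}+\varrho|^4}\ge\frac{|\sin\psi|}3 .$$
At initialization, $V^\dagger U$ is Haar. With probability $1-O(1/d)$ it has no eigenangle within $d^{-2}$ of $\pi$. In that case the initial loss is $O(d^5)$, and so is the loss at the output.

At the output, (15) gives $\sum_j\sin^2\psi_j\le9d^{-2a-6}$. If some $\cos\psi_j$ were negative, then $\psi_j$ would be within $d^{-3}$ of $\pi$, and the loss would be at least $d^6/2$. So all the cosines are nonnegative, and
$$\|U-V\|^2=\sum_j(2-2\cos\psi_j)\le2\sum_j\sin^2\psi_j\le d^{-2a}.$$

*Procedure 2.* The geodesic has length at most $\pi\sqrt d$, so consecutive targets are at distance at most $1/2$. Suppose a run starts within distance $1$ of its target, as the first run does. Its output is then also within distance $1$, and by (14) and (15) it is within distance $d^{-a-3}$. The next run therefore starts within distance $1$ of its own target. Induction over the runs completes the proof. ∎
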